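\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vs}{\varsigma}

\title{Convex separable problems with polymatroid and box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study separable convex problems with $N$ variables, box constraints and $m$ linear constraints that define a polymatroid. The solution has a closed form in terms of Lagrange multipliers. We show that these multipliers can be found exactly from function evaluations and scalar water-filling equations of expected total size $O(N\log m)$. This bound was known for nested constraints, while the bound for general polymatroids was $O(N^2)$. For constraints indexed by the rectangles of a grid of any fixed dimension, we also give a deterministic algorithm in which all the work is near-linear in $N$.
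\end{abstract}

\section{Introduction}
This paper deals with the problem
\begin{align}\label{P}
(\mathcal P):\quad \min_{\{x_n\}}\quad &\sum_{n=1}^N f_n(x_n)\\ \nonumber
\text{subject to}\quad &\sum_{n\in A_j}x_n\le\rho_j\quad j=1,\dots,m\\ \nonumber
&l_n\le x_n\le u_n\quad n=1,\dots,N
\end{align}
where $m\ge2$, the $A_j$ are subsets of $\mathcal N=\{1,\dots,N\}$ and $0\le l_n\le u_n<\infty$. Each $f_n$ is continuous and strictly convex on $[l_n,u_n]$, with a continuous derivative in the interior. We assume that $(\mathcal P)$ is feasible and that
$P=\{x\ge0:\sum_{n\in A_j}x_n\le\rho_j\ \forall j\}$
is a \emph{polymatroid}. This means that, for every $y\ge0$, all maximal vectors of $\{x\in P:x\le y\}$ have the same sum.

The choice $A_j=\{1,\dots,j\}$ gives, after a shift of the variables, the power allocation problem of D'Amico, Sanguinetti and Palomar \cite{DSP,DSPlong} (see Remark 1 for infinite bounds). Theorem 1 of \cite{DSP} expresses its solution as $x_n^\star=\xi_n(\sigma_n^\star)$, where $\xi_n(\vs)$ minimizes $f_n(x)+\vs x$ over $[l_n,u_n]$. The multipliers $\sigma_n^\star$ are obtained from finitely many water-filling equations
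\begin{equation}\label{wf}
c_S(\vs):=\sum_{n\in S}\xi_n(\vs)=\gamma .
\end{equation}
In many allocation problems, however, the constraints overlap without being nested. Examples are the transmission times of packets with arbitrary arrivals and deadlines, and the rates at which several sources can send to one sink through a network. These are still of the form \eqref{P}.

We measure the \emph{cost} of an algorithm by its access to the objective: one unit for each evaluation of a function $\xi_n$, and $|S|$ units for each equation \eqref{wf}. The main contribution of this work is to extend the theorem of \cite{DSP} to every polymatroid, with multipliers computed at expected cost $O(N\log m)$. The cost is thus $O(N\log N)$ for every polymatroid with polynomially many constraints, and subquadratic whenever $m=2^{o(N)}$. The other operations are polynomial in number. A second result makes them near-linear as well, without randomization, for a class with up to order $N^{2D}$ constraints indexed by $D$-dimensional rectangles.

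The closest earlier work falls into two groups. The first concerns nested constraints \cite{PS,AS}. The algorithm of \cite{DSP} has cost $O(N^3)$. Vidal, Jaillet and Maculan \cite{VJM} reach $O(N\log m)$, and \cite{VGJ} extends this to two-sided bounds. For quadratic objectives, an $O(N\log N)$ bound also holds for tree constraints \cite{HH}. All these methods use the absence of crossing constraints. The second group concerns general polymatroids. There the closed form is classical, and the decomposition algorithm of Fujishige and Groenevelt \cite{Fuj,Gro} finds the multipliers at cost $O(N^2)$. We know of no better published exact bound (see the overview in \cite{SGH}). The published bounds are quadratic even for the polymatroid of release times and deadlines on one machine \cite{LYY,SSS}. Scaling \cite{Hoc} and bisection \cite{TWZ} give bounds of another kind, which grow with the accuracy required or the size of the numbers. Our bound coincides with that of \cite{VJM} for nested constraints and with that of \cite{Fuj,Gro} for $m=2^N$.

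Several of our tools are borrowed. Splitting at a trial multiplier is standard \cite{TWZ,Bach}. Taking trial values from unresolved comparisons is Megiddo's parametric search \cite{Meg}, and taking them from random small subproblems follows Chan \cite{Chan}. The new ingredient is the combination of Lemmas \ref{thin} and \ref{clean}, which bounds the number of distinct multipliers through a fractional cover of the unresolved constraints. The second result combines the bound tightening of \cite{Hoc,VJM}, the pairing method for convex hulls \cite{CSY} and divide-and-conquer search in Monge arrays \cite{AP}.

\section{Preliminary results}
A variable that lies in no $A_j$ has $x_n^\star=\xi_n(0)$, and we omit such variables. Write $x(S)=\sum_{n\in S}x_n$ and $r(S)=\max_{x\in P}x(S)$. We use three classical facts \cite{Edm,Cun}, \cite[Ch.~44]{Sch}.

\textbf{a)} The function $r$ is nondecreasing and submodular, and $P=\{x\ge0:x(S)\le r(S)\ \forall S\}$. One computes $r(S)$ by raising the variables of $S$ in turn as far as the constraints allow.

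\textbf{b)} A nonempty set $S$ is \emph{connected} if it has no partition into two nonempty sets whose ranks add up to $r(S)$. The maximal connected subsets $S_1,\dots,S_k$ of a set $S$ are its \emph{components}. They partition $S$, and $r(T)=\sum_i r(T\cap S_i)$ for all $T\subseteq S$.

\textbf{c)} A set $S$ is \emph{closed} if $r(S\cup\{n\})>r(S)$ for all $n\notin S$. Suppose that $r(\{n\})>0$ for all $n$. Then the components of a closed set are closed, and $x(B)\le r(B)$ defines a facet of $P$ for every closed connected set $B$. Such a set therefore occurs among $A_1,\dots,A_m$, and we call it a \emph{row}.

Let $h_n=-f_n'$, with one-sided limits at $l_n$ and $u_n$; these limits are regarded as given. For $0\le\vs\le\infty$ we have
\begin{equation}\label{xi}
\xi_n(\vs)=\begin{cases}u_n&\vs<h_n(u_n)\\ h_n^{-1}(\vs)&h_n(u_n)\le\vs<h_n(l_n)\\ l_n&h_n(l_n)\le\vs ,\end{cases}
\end{equation}
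which is continuous and nonincreasing. We say that $n$ \emph{moves} at $\vs$ in the middle case, which never occurs if $l_n=u_n$. Just to the right of $\vs$, the function $\xi_n$ is strictly decreasing if $n$ moves and constant otherwise.

The \emph{threshold} of a pair $(S,\gamma)$ is the largest $\theta\in[0,\infty]$ with $c_S(\theta)\ge\gamma$, or $-\infty$ if there is none. A finite threshold is the largest root of \eqref{wf}. It is obtained from any root: if no variable of $S$ moves there, pass to the next value $h_n(u_n)$ with $n\in S$. Whether $\alpha<\theta<\beta$ can be decided from evaluations at $\alpha$ and $\beta$. Indeed, $\theta<\beta$ means $c_S(\beta)<\gamma$, while $\theta>\alpha$ means that $c_S(\alpha)>\gamma$, or that $c_S(\alpha)=\gamma$ and no variable of $S$ moves at $\alpha$.

The function
\[
F_\vs(S)=r(S)-c_S(\vs)
\]
is submodular, so it has a largest minimizer $V_Z(\vs)$ among the subsets of any set $Z$. We write $V=V_{\mathcal N}$.

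\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] If $Z\subseteq Z'$ and $\vs\ge\vs'$, then $V_Z(\vs)\subseteq V_{Z'}(\vs')$.
\item[(ii)] For $\vs$ just below $p>0$ we have $V_Z(\vs)=V_Z(p)$. For $\vs$ just above $p<\infty$, the set $V_Z(\vs)$ is a fixed minimizer of $F_p$ in $Z$, denoted by $V_Z(p^+)$.
\item[(iii)] If $C$ is a union of components of $V_Z(\vs)$, then $V_C(\vs)=C$.
\item[(iv)] If $Z$ is closed, so is $V_Z(\vs)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $S=V_Z(\vs)$ and $T=V_{Z'}(\vs')$ we have
\[
F_{\vs'}(S\cup T)-F_{\vs'}(T)\le F_{\vs'}(S)-F_{\vs'}(S\cap T)\le F_\vs(S)-F_\vs(S\cap T)\le0 ,
\]
so $S\subseteq T$.
(ii) By (i), $V_Z$ is constant on each side of $p$, near $p$. Both values minimize $F_p$ by continuity. The left one contains $V_Z(p)$ and hence equals it.
(iii) By b), replacing $C$ with a better subset would improve $V_Z(\vs)$.
(iv) A variable whose addition does not raise the rank of $V_Z(\vs)$ lies in $Z$, by submodularity. Adding it does not raise $F_\vs$, since $\xi_n\ge0$, so it already lies in $V_Z(\vs)$.
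\end{proof}

The next lemma is the known closed form \cite{Fuj,Gro,Bach}. We prove it in the version we need.

\begin{lemma}\label{form}
Let $\sigma_n^\star=\max\{\vs:n\in V(\vs)\}$, with $\sigma_n^\star=0$ if $n\notin V(0)$. Then $x_n^\star=\xi_n(\sigma_n^\star)$ solves $(\mathcal P)$.
\end{lemma}
\begin{proof}
For a value $p$ taken by $\sigma^\star$, put $T=\{n:\sigma_n^\star\ge p\}$ and $T'=\{n:\sigma_n^\star>p\}$. The set $T'$ minimizes $F_p$. For $p<\infty$ this is Lemma \ref{basic}(ii), and for $p=\infty$ it follows from $l\in P$. Hence, for every $S$,
\[
x^\star\big(S\cap(T\setminus T')\big)\le r\big(T'\cup(S\cap T)\big)-r(T')\le r(S\cap T)-r(S\cap T').
\]
Summing over $p$ shows that $x^\star\in P$. For $p>0$ the set $T$ also minimizes $F_p$, so $x^\star(T\setminus T')=r(T)-r(T')$. Summing these equalities from the top gives $x^\star(T)=r(T)$.

Let $z$ be feasible. The last equality for $p=\infty$ forces $z_n=l_n=x_n^\star$ whenever $\sigma_n^\star=\infty$. By the definition of $\xi_n$,
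\[
\sum_n\big(f_n(z_n)-f_n(x_n^\star)\big)\ge\sum_{n:\,\sigma_n^\star<\infty}\sigma_n^\star(x_n^\star-z_n)
=\int_0^\infty\sum_{n:\,\sigma_n^\star>\vs}(x_n^\star-z_n)\,d\vs\ge0 .\qedhere
\]
\end{proof}

Until the end of Section \ref{proof1} we discard the variables with $r(\{n\})=0$, which must be zero, so that c) applies.

A \emph{piece} is a triple $\Pi=(Z,\alpha,\beta)$ with $Z$ closed and $0\le\alpha<\beta\le\infty$. We associate with it the sets $X=V_Z(\beta)$ and $Y=V_Z(\alpha^+)$. The variables in $Y\setminus X$ are \emph{free}, and their number is the \emph{size} $|\Pi|$. Their values $\xi_n(\alpha)$ and $\xi_n(\beta)$ are stored with the piece. The \emph{level} of a free variable $n$ is $\max\{\vs:n\in V_Z(\vs)\}$, which lies in $(\alpha,\beta)$. The levels of $\Pi$ are the distinct levels of its free variables. To \emph{solve} a piece is to find the level of each free variable. By Lemma \ref{form}, it suffices to solve $(\mathcal N,0,\infty)$.

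To \emph{split} $\Pi$ at $p\in(\alpha,\beta)$, we compute $V_Z(p)$ and $V_Z(p^+)$, assign level $p$ to their difference, and replace $\Pi$ by its \emph{children} $(Z,\alpha,p)$ and $(Z,p,\beta)$. The other free variables are divided between the children. Pieces of size zero are dropped.

A split costs $|\Pi|$. Both sets lie between $X$ and $Y$, where $F_p$ is determined up to a constant by the values $\xi_n(p)$ of the free variables. Among the minimizers of $F_p$ in this range, $V_Z(p)$ is the largest. Those that remain minimizers just above $p$ are the ones that have no moving variable outside the smallest minimizer, and $V_Z(p^+)$ is the largest of these. Both sets are therefore found in strongly polynomial time by submodular minimization \cite[Ch.~45]{Sch}.

A row $B$ is \emph{live} in $\Pi$ if
\begin{enumerate}
\item[(L1)] $B\subseteq Y$ and $B\not\subseteq X$;
\item[(L2)] $B\cap X$ is a union of components of $X$;
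\item[(L3)] $V_B(\alpha^+)=B$.
\end{enumerate}

\begin{lemma}\label{live}
\begin{enumerate}
\item[(i)] The live rows can be listed in polynomial time from the stored values. If $B$ is live, then $(B,\alpha,\beta)$ is a piece with free variables $B\setminus X$. Its lowest level is $\tau_B=\max\{\vs:V_B(\vs)=B\}$, a number that depends only on $B$.
\item[(ii)] A row that is live in a child of $\Pi$ is live in $\Pi$.
\item[(iii)] Let $B$ be live or equal to $Z$, and let $\alpha<\vs<\beta$. Every component of $V_B(\vs)$ is either live or a component of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Under (L1) and (L2), Lemma \ref{basic}(i),(iii) gives $V_B(\beta)=B\cap X$. Thus (L3) is checked by minimizing between $B\cap X$ and $B$, as in a split, and this involves free variables only. The other claims follow from $V_B(\beta)=B\cap X$ and (L3).

(ii) In a child, $X$ and $\alpha$ can only grow and $Y$ can only shrink. Each component of the old $X$ lies in a component of the new one.

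(iii) A component $C$ of $V_B(\vs)$ is a row by Lemma \ref{basic}(iv) and c). It lies in $Y$ and satisfies (L3), by Lemma \ref{basic}(i),(iii). A component of $X$ that meets $C$ is a connected subset of $B\cap X\subseteq V_B(\vs)$, so it lies in $C$. This gives (L2). Hence $C$ is live unless $C\subseteq X$, in which case it is a component of $X$.
\end{proof}

Let \textsc{Finish} denote the decomposition algorithm of \cite{Fuj,Gro}: split $\Pi$ at the threshold of $(Y\setminus X,\ r(Y)-r(X))$ and repeat on both children.

\begin{lemma}\label{finish}
A piece has at most $m$ levels. If it has $\ell$ levels, \textsc{Finish} solves it at cost at most $2\ell|\Pi|$.
\end{lemma}
\begin{proof}
For each level $p$, some row lies in $V_Z(p)$ but not in $V_Z(p^+)$, and different levels give different rows. At the lowest level we have $F_\vs(Y)\le F_\vs(X)$, and above the highest level we have $F_\vs(Y)>F_\vs(X)$. The threshold lies in the closed interval between these two levels, so each child has fewer levels than $\Pi$. The recursion thus has depth at most $\ell$, and each depth costs at most $2|\Pi|$.
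\end{proof}

\section{The main result}

\begin{theorem}\label{main}
For every polymatroid $P$, the solution of $(\mathcal P)$ is $x_n^\star=\xi_n(\sigma_n^\star)$, and \textbf{Algorithm 1} computes the multipliers $\sigma_n^\star$ exactly at expected cost $O(N\log m)$. The expectation is over the random choices of the algorithm only. The expected number of further arithmetic operations and comparisons is bounded by a polynomial in $N$ and $m$.
\end{theorem}

For the second result, fix $D\ge1$. A \emph{rectangle} is a product of $D$ nonempty intervals of $\{1,\dots,M\}$, where $M\le2N$. Let $Q\vee Q'$ be the smallest rectangle containing $Q$ and $Q'$. Each variable has a rectangle $W_n$, its \emph{window}. The \emph{rectangle constraints} are
\begin{equation}\label{rect}
\sum_{n:\,W_n\subseteq Q}x_n\le\rho(Q)\quad\text{for every rectangle }Q ,
\end{equation}
where $\rho\ge0$ is nondecreasing under inclusion and satisfies
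\begin{equation}\label{sub}
\rho(Q\cap Q')+\rho(Q\vee Q')\le\rho(Q)+\rho(Q')\quad\text{whenever }Q\cap Q'\ne\emptyset .
\end{equation}
For $D=1$, taking $W_n=\{1,\dots,n\}$ gives nested constraints, and taking $\rho$ to be elapsed time gives arbitrary arrivals and deadlines. For $D=2$, taking $\rho$ proportional to the perimeter gives cut-set bounds on the traffic that can leave each rectangular part of a sensor field.

\begin{theorem}\label{fast}
For fixed $D$, problem $(\mathcal P)$ with the constraints \eqref{rect} can be solved deterministically at cost $O(N\log^{3D+1}N)$. The same bound holds for all further operations, including evaluations of $\rho$. As in \cite{VJM}, the functions $\xi_n$ are used with lowered upper bounds $u_n$.
\end{theorem}

A \emph{cover} of a piece is a vector $\omega\ge0$ indexed by $\mathcal N$ such that $\omega(B)\ge1$ for every live row $B$. Its \emph{mass} is $\omega(\mathcal N)$. By Lemma \ref{live}(ii), it is also a cover of every descendant.

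\textbf{Algorithm 1} alternates two procedures, defined below. \textsc{Thin} resolves the small rows, so that the remaining ones have a cover of small mass. \textsc{Clean} then leaves pieces whose number of levels is at most twice that mass. Once the mass is $O(\log m)$, \textsc{Finish} is affordable. The parameters are
\begin{equation}\label{par}
R=4+10\ln m,\qquad \nu_1=2R(1+\ln m),\qquad \nu_{i+1}=\sqrt{\nu_i}\,\big(2+\ln(2\nu_i)\big).
\end{equation}

\begin{algorithm}[t]
\caption{Procedure for solving a piece $\Pi$. For $(\mathcal P)$, take $\Pi=(\mathcal N,0,\infty)$.}
\begin{enumerate}
\item Apply \textsc{Thin} to $\Pi$ with $K=2R$ and $\ell=m$, listing all live rows. Compute each required $\tau_B$ by a recursive call. Give each returned piece the cover $\omega=\tilde\omega$ of Lemma \ref{thin}.
\item \textbf{For} $i=1,2$:
\begin{enumerate}
\item Apply \textsc{Clean} to every piece.
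\item Apply \textsc{Thin} to every piece with $K=\sqrt{\nu_i}$ and $\ell=2\nu_i$, listing the live rows with $\omega(B)\le K$. Compute each required $\tau_B$ by \textsc{Finish}.
\item In every returned piece set $\omega\leftarrow\omega/K+\tilde\omega$.
\end{enumerate}
\item Apply \textsc{Clean} to every piece, and then \textsc{Finish} to every returned piece.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Theorem \ref{main}}\label{proof1}
Both procedures use the following \emph{sampling scheme}. It starts from a piece $\Pi_0$ and at most $m^2$ items, each with a fixed value. In each piece some items are declared \emph{open}, subject to two rules: the value of an open item lies in the interval $(\alpha,\beta)$ of the piece, and an item open in a child is open in its parent. In one \emph{round}, every piece that has open items picks one uniformly at random, computes its value and is split there. The scheme stops when no piece has an open item.

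\begin{lemma}\label{sample}
The expected number of rounds is at most $R$.
\end{lemma}
\begin{proof}
Suppose that a piece has $k$ open items and picks the $i$th in order of value. Its children have at most $i-1$ and $k-i$ open items. The mean of $(i-1)^2+(k-i)^2$ is at most $2k^2/3$. The sum of $k^2$ over all pieces starts at $m^4$ or less, so after $t$ rounds it is nonzero with probability at most $\min\{1,m^4(2/3)^t\}$. The sum of these bounds over $t\ge0$ is at most $\lceil\log_{3/2}m^4\rceil+3\le R$.
\end{proof}

The procedure \textsc{Thin} takes a piece $\Pi_0$, a list of its live rows, a number $K\ge1$ and an upper bound $\ell$ on its number of levels. It runs the sampling scheme with the listed rows $B$ as items and with values $\tau_B$. A listed row is open in $\Pi$ if
\begin{itemize}
\item it is live in $\Pi$ and $|\Pi|>|\Pi_0|/\ell$, and
\item it contains at most $|\Pi'|/K$ free variables of $\Pi'$, for every piece $\Pi'$ on the path from $\Pi_0$ to $\Pi$, ends included.
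\end{itemize}
The two rules hold by Lemma \ref{live}. The value $\tau_B$ is computed by solving $(B,\alpha,\beta)$, a piece of size at most $|\Pi|/K$. When the scheme stops, the pieces of size at most $|\Pi_0|/\ell$ are solved by \textsc{Finish}, and the others are returned.

\begin{lemma}\label{thin}
Apart from the computation of the values $\tau_B$, \textsc{Thin} has expected cost $O(R|\Pi_0|)$. For each returned piece it yields a vector $\tilde\omega\ge0$ of mass at most $K(1+\ln\ell)$ such that $\tilde\omega(B)\ge1$ for every listed row $B$ live in that piece.
\end{lemma}
\begin{proof}
The splits of one round cost at most $|\Pi_0|$. The pieces passed to \textsc{Finish} have at most $\ell$ levels in total, so together they cost at most $2|\Pi_0|$ by Lemma \ref{finish}.

Let $\Pi_0,\dots,\Pi_k$ be the path to a returned piece, with sizes $s_0\ge\dots\ge s_k>s_0/\ell$. Set $\tilde\omega_n=K/s_i$, where $i$ is the last index at which $n$ is free, and set $\tilde\omega_n=0$ if $n$ is not free in $\Pi_0$. The mass is
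\[
K\Big(1+\sum_{i<k}\frac{s_i-s_{i+1}}{s_i}\Big)\le K\Big(1+\ln\frac{s_0}{s_k}\Big)\le K(1+\ln\ell).
\]
A listed row that is live in $\Pi_k$ is not open there. Hence, for some $i$, it contains more than $s_i/K$ free variables of $\Pi_i$. Each of them has weight at least $K/s_i$.
\end{proof}

The procedure \textsc{Clean} takes a piece $\Pi_0=(Z,\alpha_0,\beta_0)$ with a cover $\omega$. Put $X_0=V_Z(\beta_0)$. The items are the pairs $E\subset C$ of live rows of $\Pi_0$ such that
\[
\omega(C\setminus E)<1\qquad\text{and}\qquad S:=C\setminus(E\cup X_0)\ne\emptyset .
\]
The value of such an item is the threshold of $(S,\ r(C)-r(C\setminus S))$. The item is open in $\Pi$ if all variables of $S$ are free in $\Pi$ and its value lies in the interval of $\Pi$. This can be decided from the stored values, and the two rules clearly hold. \textsc{Clean} runs the sampling scheme and returns the remaining pieces.

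\begin{lemma}\label{clean}
\textsc{Clean} has expected cost $O(R|\Pi_0|)$. Let $\Pi=(Z,\alpha,\beta)$ be a returned piece, and let $B$ be live in $\Pi$ or equal to $Z$. Then $(B,\alpha,\beta)$ has at most $2\omega(B)$ levels.
\end{lemma}
\begin{proof}
In a round, each piece solves at most one equation in its free variables and is split at most once. A round therefore costs at most $2|\Pi_0|$.

By Lemma \ref{live}(ii),(iii), for $\alpha<\vs<\beta$ every component of $V_B(\vs)$ is either live in $\Pi_0$ or a component of $X_0$. Define
\[
\psi(\vs)=\sum_C\big(2\omega(C)-1\big),
\]
where $C$ runs over the components of $V_B(\vs)$ that are live in $\Pi_0$. Since $\omega$ is a cover, $0\le\psi(\vs)\le2\omega(B)$. It suffices to prove that $\psi(p)\ge\psi(p^+)+1$ at every level $p$.

Put $T=V_B(p)$ and $T'=V_B(p^+)\subsetneq T$. Each component of $T'$ lies in a component of $T$. A component of $T$ that lies in $T'$ contributes equally to $\psi(p)$ and $\psi(p^+)$. Let $C$ be any other component of $T$; there is at least one. Since $B\cap X_0\subseteq B\cap X\subseteq T'$, the set $C$ is not contained in $X_0$, so it is live in $\Pi_0$. Let $E_1,\dots,E_k$ be the components of $T'$ inside $C$ that are live in $\Pi_0$. The contribution of $C$ to $\psi(p)-\psi(p^+)$ is
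\[
2\,\omega\big(C\setminus(E_1\cup\dots\cup E_k)\big)+k-1 .
\]
This is at least $1$ if $k\ge2$, and also if $k=0$, because $\omega(C)\ge1$. It remains to exclude the case where $k=1$ and $\omega(C\setminus E_1)<1$.

In that case $C\cap T'=E_1\cup(C\cap X_0)$, so $(E_1,C)$ is an item with $S=C\setminus T'$. Both $T$ and $T'$ minimize $F_p$ in $B$. By b), $F_p$ is additive over the components of $T$, and by Lemma \ref{basic}(iii) each component is at least as good as its subsets. It follows that $F_p(C)=F_p(C\cap T')$. For $\vs$ just above $p$, the set $T'$ is the largest minimizer, so $F_\vs(T'\cup C)>F_\vs(T')$. By additivity this means $F_\vs(C)>F_\vs(C\cap T')$. The value of the item is therefore exactly $p\in(\alpha,\beta)$. Moreover $S\subseteq Y\setminus X$, because $T\subseteq Y$ and $B\cap X\subseteq T'$. So the item is open in $\Pi$, although the scheme has stopped. This is a contradiction.
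\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Levels are assigned only by splits, and every remaining piece is eventually passed to \textsc{Finish}. The output is thus correct for all random choices, and Lemma \ref{form} gives the closed form. We now bound the cost for a piece of size $s$.

After step 1, every piece has a cover of mass at most $\nu_1$, by Lemma \ref{thin}. Suppose that the mass is at most $\nu_i$ when pass $i$ of step 2 begins. After step 2(a), every piece has at most $2\nu_i$ levels by Lemma \ref{clean}, as step 2(b) requires. The same lemma shows that, for a listed row $B$, the piece $(B,\alpha,\beta)$ has at most $2K$ levels, and this remains true when the interval shrinks. When $B$ is picked in a piece $\Pi$, the size of $(B,\alpha,\beta)$ is at most $|\Pi|/K$. Computing $\tau_B$ then costs at most $4|\Pi|$ by Lemma \ref{finish}.

The vector formed in step 2(c) is a cover, since $\tilde\omega$ covers the listed live rows and $\omega/K$ covers the others. Its mass is at most $\nu_i/K+K(1+\ln(2\nu_i))=\nu_{i+1}$. From \eqref{par},
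\[
\nu_1=O(R^2),\qquad\nu_2=O(R\log R),\qquad\nu_3=O\big(R^{1/2}\log^{3/2}R\big)=O(R).
\]
At any time the sizes of the pieces add up to at most $s$. The calls of \textsc{Finish} in step 3 therefore cost at most $4\nu_3s$. Together with Lemmas \ref{sample}--\ref{clean}, this shows that the expected cost outside the recursive calls is at most $\kappa Rs$, for an absolute constant $\kappa$.

The recursive calls in one round of step 1 have total size at most $s/(2R)$. By Lemma \ref{sample}, their expected total size over all rounds is at most $s/2$. Each call is smaller than $s$ and uses fresh random choices. By induction on $s$, the expected cost is at most $\kappa Rs+2\kappa R\cdot s/2=2\kappa Rs$. Setting up the first piece costs $N$, so the total is $O(N\log m)$.

Finally, every split costs at least one unit. The further work for each split, including the listing of live rows and open items, is polynomial in $N$ and $m$.
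\end{proof}

\subsection{Proof of Theorem \ref{fast}}
We reduce the problem to rectangles through a common point, and then to chains.

\emph{Step 1: reduction to a common point.} Let $\Omega$ be a rectangle, let $0\le k\le D$, and let $q_i$ be a point of the $i$th side of $\Omega$ for $i\le k$. Denote by $\mathcal P(\Omega;q_1,\dots,q_k)$ the problem with the variables whose windows lie in $\Omega$, and with the constraints \eqref{rect} for those $Q\subseteq\Omega$ whose $i$th side contains $q_i$ for all $i\le k$. The original problem is the case of the whole grid with $k=0$.

Each of these problems is over a polymatroid. Let $b$ be maximal among the vectors $0\le b\le y$ that satisfy its linear constraints. If $Q$ and $Q'$ intersect and are tight for $b$, then $Q\vee Q'$ is tight, by \eqref{sub} and $b\ge0$. The maximal tight rectangles $Q_i$ are thus disjoint. Hence $\sum_nb_n$ equals $\sum_i\rho(Q_i)$ plus the sum of $y_n$ over the windows contained in no $Q_i$. This quantity bounds the sum of every competing vector, so all maximal vectors have the same sum.

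For $k<D$, let $q_{k+1}$ be the middle point of side $k+1$ of $\Omega$. Let $\Omega^-$ and $\Omega^+$ be the parts of $\Omega$ strictly below and strictly above it. Solve the two problems $\mathcal P(\Omega^\pm;q_1,\dots,q_k)$ and lower each $u_n$ in them to the value found. Then solve $\mathcal P(\Omega;q_1,\dots,q_{k+1})$.

To justify this, note that $\rho(Q\cap\Omega^\pm)\le\rho(Q)$. The polymatroid of each part is therefore the restriction of that of $\mathcal P(\Omega;q_1,\dots,q_k)$ to the variables of the part. By Lemmas \ref{basic}(i) and \ref{form}, restriction can only lower the multipliers and raise the solution. So the new bounds do not cut off the optimum. They also imply every constraint that was dropped, since its rectangle lies in $\Omega^-$ or $\Omega^+$.

Problems without variables are skipped, and each variable occurs in $O(\log^DN)$ problems. It remains to solve a problem with $k=D$ and $s$ variables in $O(s\log^{2D+1}N)$ operations. From now on, units of cost are counted as operations.

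\emph{Step 2: passage to a grid.} When $k=D$, all rectangles contain the point $q=(q_1,\dots,q_D)$. Encode each by the vector $j$ of its $2D$ extents from $q$. Then $\cap$ and $\vee$ become the coordinatewise minimum $\wedge$ and maximum $\vee$. Let $w_n$ encode $W_n\vee\{q\}$, and put $S(j)=\{n:w_n\le j\}$.

For nonempty $S$ we have $r(S)=\rho(\bigvee_{n\in S}w_n)$. The inequality $\le$ is one of the constraints. For the converse, take a maximal vector supported on $S$. Each variable of $S$ lies in a tight rectangle, and the join of these rectangles is tight as in Step 1.

We may thus keep in each coordinate only the values taken by the $w_n$, and number them consecutively. On this grid
\[
G_\vs(j)=\rho(j)-c_{S(j)}(\vs)
\]
is submodular, because $\xi_n\ge0$. Its largest minimizer $j(\vs)$ on any subgrid $[a,b]=\{j:a\le j\le b\}$ is nonincreasing and left-continuous, by the proof of Lemma \ref{basic}. On the whole grid, the formula for $r$ gives
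\begin{equation}\label{VG}
V(\vs)=S(j(\vs))\ \text{ if }G_\vs(j(\vs))\le0,\qquad V(\vs)=\emptyset\ \text{ otherwise}.
\end{equation}

\emph{Step 3: chains.} Let candidates $S_1\subseteq\dots\subseteq S_k$ with capacities $\gamma_1,\dots,\gamma_k$ be given, where $k\ge2$. We find the last minimizer of $\gamma_i-c_{S_i}(\vs)$, as a step function of $\vs$, in $O((k+|S_k\setminus S_1|)\log k)$ operations.

Group consecutive candidates into $\lfloor k/2\rfloor$ disjoint pairs. In a pair $(S_i,S_{i+1})$, the second member is at least as good as the first exactly when $\vs$ is at most the threshold of $(S_{i+1}\setminus S_i,\gamma_{i+1}-\gamma_i)$. Compute all these thresholds, which involve disjoint sets of variables. Discard the loser of each pair with threshold $\pm\infty$. If no pair remains, recurse on the surviving candidates.

Otherwise let $p$ be a median of the finite thresholds, and find the last minimizer $i^*$ at $p$. For $\vs\le p$, keep the candidates $i\ge i^*$, except the first member of each pair with threshold at least $p$. For $\vs>p$, keep the candidates $i\le i^*$, except the second member of each pair with threshold at most $p$. Each list retains the last minimizer on its range. Solve both lists recursively and use each answer on its range. Each list has at most $5k/6$ candidates. The two lists share at most one candidate and involve disjoint sets of variables, which gives the bound.

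\emph{Step 4: grids.} Let $[a,b]$ be a subgrid in which only the first $d$ coordinates vary, and define its size as $s=1+\sum_i(b_i-a_i)+|S(b)\setminus S(a)|$. We claim that
\begin{enumerate}
\item[(A)] $j(\vs)$ can be found for one given $\vs$ in $O(s\log^{d-1}N)$ operations;
\item[(B)] the whole step function $j(\cdot)$ can be found in $O(s\log^{d+1}N)$ operations.
\end{enumerate}
For $d=1$, use a scan and Step 3. If $a_d=b_d$, use induction on $d$. Otherwise put $i=\lfloor(a_d+b_d)/2\rfloor$, and let $v(\vs)$ be the largest minimizer on the slice $j_d=i$. Then
\begin{equation}\label{cmp}
j(\vs)\le v(\vs)\ \text{ if }j_d(\vs)\le i,\qquad j(\vs)\ge v(\vs)\ \text{ if }j_d(\vs)>i .
\end{equation}
In the first case $j\vee v$ lies in the slice, and submodularity gives $G_\vs(j\vee v)\le G_\vs(v)$. In the second case $j\wedge v$ lies in the slice, and submodularity gives $G_\vs(j\vee v)\le G_\vs(j)$. In both cases \eqref{cmp} follows from maximality.

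Let $e_d$ be the $d$th unit vector. For any point $v$ of the slice, the subgrids $[a,v]$ and $[v+e_d,b]$ have total size at most $s$, and the range of coordinate $d$ is halved in each. A recursion on these two subgrids has depth $O(\log N)$.

For (A), compute $v=v(\vs)$ by induction on $d$ and recurse on the two subgrids. Return the better of the two answers, taking the larger in a tie. This is correct by \eqref{cmp}, and each depth takes $O(s\log^{d-2}N)$ operations.

For (B), compute $v(\cdot)$ by induction on $d$. Let its values be $v_1\ge\dots\ge v_g$ on the ranges $[0,t_1],(t_1,t_2],\dots,(t_{g-1},t_g]$, where $t_g=\infty$. By binary search with (A), find the first $k$ with $j_d(t_k)\le i$, and take $k=g$ if there is none. If $j_d(\vs)\le i$, then $\vs$ lies in range $k$ or a later one, so $j(\vs)\le v_k$ by \eqref{cmp}. If $j_d(\vs)>i$, then $\vs\le t_k$, so $j(\vs)\ge v_k+e_d$.

Now recurse on $[a,v_k]$ and $[v_k+e_d,b]$. The values of the two resulting step functions form a single chain that contains $j(\vs)$ for every $\vs$. Locate each variable in this chain by binary search and apply Step 3. Each depth takes $O(s\log^dN)$ operations, which proves (B).

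To conclude, apply (B) with $d=2D$. Put the candidate $\emptyset$ with capacity $0$ in front of the resulting chain and apply Step 3 once more. By \eqref{VG} this yields $V(\cdot)$, and Lemma \ref{form} gives the solution. \hfill$\square$

\subsection{Numerical example}
A small instance shows how a split disposes of a crossing constraint. Take $N=3$, $[l_n,u_n]=[0,10]$ and $f_n(x)=(x-a_n)^2/2$ with $a=(6,5,3)$, so that $\xi_n(\vs)=\max\{a_n-\vs,0\}$. The constraints are
\[
x_2\le2,\qquad x_1+x_2\le3,\qquad x_2+x_3\le3,\qquad x_1+x_2+x_3\le4 .
\]
All four rows are live in the first piece, and their values $\tau_B$ are $3$, $4$, $2$ and $2$.

Suppose that we split at $\tau_{\{2\}}=3$. There $\xi=(3,2,0)$, and $\{1,2\}$ is the only minimizer of $F_3$. The child on $(3,\infty)$ has free variables $1$ and $2$, and the child on $(0,3)$ has free variable $3$. The row $\{2,3\}$ has its value in $(0,3)$, but it cuts the component $\{1,2\}$ and so is no longer live.

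\textsc{Finish} now solves $\xi_1(\vs)+\xi_2(\vs)=3$ in the first child and $\xi_3(\vs)=4-3$ in the second. This gives $\sigma^\star=(4,4,2)$ and $x^\star=(2,1,1)$.

\subsection{Remarks}
1) The bounds in \cite{DSP} may be negative or infinite. With nested constraints, finite lower bounds are moved to zero by a shift, after which $u_n=+\infty$ can be replaced by $r(\{n\})+1$. If $l_n=-\infty$ and a solution exists, any finite number below $x_n^\star$ can serve as $l_n$, and our cost bound does not depend on the choice. If the vector $\xi(\vs)$ is finite and feasible for some $\vs$, one may take $l_n=\xi_n(\vs)-1$. Indeed, in the truncated problem we have $F_{\vs'}(V(\vs'))\le0\le F_\vs(V(\vs'))$ for $\vs'\ge\vs$. Thus $\xi(\vs')=\xi(\vs)$ on $V(\vs')$. The solution is then at least $\xi(\vs)$, so the added bounds are inactive.

2) For quadratic objectives, for the logarithmic objectives of classical water-filling and for the exponential objective of \cite{DSP}, all the $h_n^{-1}$ are affine in one monotone function of $\vs$. In that parameter, \eqref{wf} is solved in $O(|S|)$ operations \cite{Bru}. Theorem \ref{fast} is then a near-linear bound on the total number of operations, independent of the size of the numbers.

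3) Theorem \ref{main} improves the access to the objective. For a general polymatroid, its remaining work can exceed that of the decomposition algorithm. We also do not claim that the factor $\log m$ is necessary.

\section{Conclusions}
The multipliers in the water-filling solution can be computed at expected cost $O(N\log m)$ over every polymatroid with $m$ constraints, whether or not the constraints cross. For rectangle constraints in any fixed dimension, the whole computation can be made deterministic and near-linear. We leave open whether a subquadratic cost is possible for polymatroids with exponentially many facets.

\end{document}
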